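# The cost of Bayesian leave-one-out cross-validation for large data in singular models

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) compares Bayesian models through a sum of $n$ log predictive densities, which has to be computed with a small absolute error. We determine what this costs, posterior computation included, in analytic models that may be singular. One sweep through the data with $O(n\log^\kappa(1/\epsilon))$ pointwise likelihood evaluations gives both the LOO total and the posterior to error $\epsilon$. Here $\kappa$ is the dimension of the set of optimal parameters, which the method does not need to know. For every $\kappa$ there is a model in which no algorithm does better. Misspecification is allowed under a standard variance condition. Without that condition, every algorithm of linear cost can have an error of order $\sqrt n$.

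## 1 Introduction

A Bayesian model is often judged by how well it predicts. With the log score as utility, the quantity of interest is the expected log predictive density (elpd). Its usual estimate from data $y=(y_1,\dots,y_n)$ is the leave-one-out total

$$
\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n\log p(y_i|y_{-i})=\sum_{i=1}^n\log\int p(y_i|\theta)\,p(\theta|y_{-i})\,d\theta ,
$$

where $y_{-i}$ is the data without observation $i$ (Vehtari et al., 2017).

If two models both contain the true distribution, their totals differ by only $O_p(1)$, however large $n$ is. The computational error must therefore be small for the total itself. Vehtari and Bockting (2026), for example, trust a computed total only when its estimated error is below one nat.

An important reason for using LOO is that it remains valid in *singular* models, such as mixtures and neural networks, where the parameter is not identifiable or the Fisher information degenerates (Watanabe, 2010). The posterior then need not be asymptotically normal. It concentrates near an unknown analytic set, which may have several branches and positive dimension.

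For large data there are two costs: obtaining the posterior and summing the $n$ terms. We ask how small their combined cost can be. We measure it by the number of *evaluations* of $\ell_i(\theta)=\log p(y_i|\theta)$ at pairs $(i,\theta)$ chosen by the algorithm.

### 1.1 Importance sampling and subsampling

Importance sampling avoids refitting the model (Gelfand, 1996; Vehtari et al., 2017). With $S$ posterior draws it uses $nS$ evaluations, so a Monte Carlo error of $\epsilon$ costs of order $n\epsilon^{-2}$.

Magnusson et al. (2019), whose work is our starting point, reduce the two costs by using Laplace or variational approximations and by subsampling the terms. Magnusson et al. (2020) improve the subsampling with a difference estimator. Both papers prove consistency for $\mathrm{elpd}_{\rm loo}/n$ in regular models, which allows an error of $o(n)$ in the total. The first names the restriction to regular models as a main limitation of its result.

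Work on scalable posterior computation does not close this gap. Taylor control variates (Quiroz et al., 2019) rely on concentration at a point. Polynomial approximate sufficient statistics (Huggins et al., 2017) do not, but a uniform error $\epsilon$ in the total log-likelihood calls for of order $\log^d(n/\epsilon)$ statistics per observation with $d$ parameters. Campbell (2024) obtains coresets of polylogarithmic size with bounded error, assuming an alignment condition and exactly optimized weights. Johndrow et al. (2020, Section 2.3) place the cost of posterior estimates between $n$ and $n\epsilon^{-2}$, and identify the dependence on $\epsilon$ as the central theoretical question.

### 1.2 Contributions and limitations

We prove three results.

1. One algorithm computes $\mathrm{elpd}_{\rm loo}$ and the posterior to error $\epsilon$ in time $O(n\log^\kappa(1/\epsilon))$. It is given no posterior draws, no mode and no description of the singularities. Its work per observation does not grow with $n$.
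2. For each $\kappa$, this number of evaluations is optimal for LOO.
3. A restriction on misspecification is necessary. Without one, $O(n)$ evaluations may not even give error $o(\sqrt n)$.

To our knowledge these are the first matching bounds for this problem in singular models.

The results concern independent observations, analytic likelihoods and fixed $d$. The constants may grow very quickly with $d$. Our tuning is chosen to keep the proofs short and is not meant for realistic sample sizes, and we report no experiments. The lower bounds are worst-case statements about algorithms that access the data through evaluations, and their examples have function-valued observations. Particular models can be cheaper (Section 3).

## 2 Leave-one-out cross-validation in one sweep

Let $\Theta=[-1,1]^d$ and $L=\sum_{i\le n}\ell_i$. The method rests on the fact that, near the optimal set, the functions $y\mapsto\log p(y|\theta)$ are nearly linear combinations of a few of them. A pilot sample is enough to learn the combinations. The remaining observations then need to be evaluated at only a few parameter values.

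### 2.1 Locating the posterior with a pilot sample

Let $T$ be the largest integer with $2^{2^T}\le n^{1/100}$. For $t=0,\dots,T$ put

$$
n_t=\Big\lceil \frac{2n}{2^{2^t}}\Big\rceil,\qquad \epsilon_t=\frac{\epsilon}{2^{2^t}},\qquad w_t=\frac1{\epsilon_t\sqrt n},\qquad \tau_t=\epsilon_t^8w_t .
$$

The index runs down from $T$ to $0$, so the sample grows from the pilot size $m=n_T$ to $n_0=n$.

For $i\le m$, let $\tilde\ell_i$ be the tensor Chebyshev interpolant of $\ell_i$ of degree $D=\lceil n^\eta\rceil$ in each variable. Here $\eta>0$ is a small constant depending only on $d$.

At stage $t$ we hold a polynomial $M_t$ that approximates the mean log-likelihood of the first $n_t$ observations, and a region $R_t$. We start with $M_T=m^{-1}\sum_{i\le m}\tilde\ell_i$ and $R_{T+1}=\Theta$, and define

$$
R_t=\Big\{\theta\in R_{t+1}:M_t(\theta)\ge\max_{R_{t+1}}M_t-w_t^2\Big\}.\tag{1}
$$

### 2.2 Anchor points and regression estimation

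At stage $t\ge1$, fix any $a_0\in R_t$ and put $s(\theta)=m^{-1/2}\big(\tilde\ell_i(\theta)-\tilde\ell_i(a_0)\big)_{i\le m}$. For a list of *anchors* $a_1,\dots,a_k\in R_t$, let

$$
A=\tau_t^2I+\sum_{j=1}^k s(a_j)s(a_j)^\top,\qquad \mathrm{lev}(\theta)=s(\theta)^\top A^{-1}s(\theta).
$$

Starting from the empty list, repeat the following moves until neither is possible:

- add a point $\theta\in R_t$ with $\mathrm{lev}(\theta)>3$;
- remove an anchor $a_j$ with $\mathrm{lev}(a_j)<1/2$.

Let $k_t$ be the final number of anchors. The ridge coefficients $c_j(\theta)=s(a_j)^\top A^{-1}s(\theta)$ define a rule for predicting a function $u$ from its values at the anchors:

$$
I_tu(\theta)=u(a_0)+\sum_{j=1}^{k_t}c_j(\theta)\big(u(a_j)-u(a_0)\big).
$$

Let $B_t$ be the mean of $\ell_i$ over $n_t<i\le n_{t-1}$. We evaluate these observations only at $a_0,\dots,a_{k_t}$, and set

$$
M_{t-1}=M_t+(1-n_t/n_{t-1})\,I_t(B_t-M_t).\tag{2}
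$$

This is a multi-phase regression estimator in the sense of survey sampling (Cochran, 1977). Using several sample sizes to approximate a parametric mean goes back to Heinrich and Sindambiwe (1999). The anchor rule combines ideas from empirical interpolation (Barrault et al., 2004), determinant exchange (Awerbuch and Kleinberg, 2008) and ridge leverage scores (Alaoui and Mahoney, 2015).

The approximate posterior is

$$
q(\theta)\propto p(\theta)\,e^{nM_0(\theta)}\,1_{R_0}(\theta).
$$

Let $\Delta(\theta,\theta')=m^{-1}\sum_{i\le m}(\tilde\ell_i(\theta)-\tilde\ell_i(\theta'))^2$. We draw $S=\lceil\epsilon^{-3}\rceil$ independent pairs from $q\otimes q$ and return

$$
\widehat{\mathrm{elpd}}_{\rm loo}=\frac1S\sum_{s=1}^S\Big[nM_0(\theta_s)-\frac n4\Delta(\theta_s,\theta_s')\Big].\tag{3}
$$

This step uses no further evaluations. Its form comes from the cumulant expansion of Watanabe (2010), but our guarantee is relative to exact LOO.

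### 2.3 Asymptotic properties

Let the $y_i$ be independent with law $P$, and write $Pu$ for the expectation of $u(y)$. Let $\theta_0$ maximize the expected log-likelihood, and put

$$
f(y,\theta)=\log\frac{p(y|\theta)}{p(y|\theta_0)},\qquad K(\theta)=-Pf(\cdot,\theta)\ge0 .
$$

We use three conditions.

- **(i)** The likelihood is positive. The prior density is bounded and bounded away from zero on $\Theta$.
- **(ii)** For $h=f$ or for $h=e^f-1$, every $h(y,\cdot)$ extends holomorphically to a fixed complex neighbourhood $U$ of $\Theta$. There is a function $H\ge1$, with all moments finite under $P$, such that $|h(y,\cdot)|\le H(y)$ on $U$. In the second case, also $e^{-f(y,\cdot)}\le H(y)$ on $\Theta$.
- **(iii)** $Ph(\cdot,\theta)^2\le CK(\theta)$ on $\Theta$ for some $C$.

The second option in (ii) admits mixtures with vanishing weights. Condition (iii) is a form of relatively finite variance (Watanabe, 2018). It follows from (i) and (ii) in every well-specified model, as shown in the Appendix. It also holds in misspecified models with a unique nondegenerate optimum.

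Under these conditions the optimal set $\{K=0\}$ is semianalytic. Let $\kappa$ be its dimension. Throughout, $\epsilon=\epsilon_n$ is any sequence with

$$
\epsilon\to0,\qquad \epsilon\ge n^{-1/100}.
$$

Running time is counted in real arithmetic. Evaluations of the likelihood, the prior and elementary functions have unit cost, as do uniform random numbers. Real roots of a univariate polynomial cost a power of its degree.

**Proposition 1.** *Assume (i)–(iii). There is a constant $C$, depending only on the model and $P$, such that with probability tending to one:*

- *(a) $|\widehat{\mathrm{elpd}}_{\rm loo}-\mathrm{elpd}_{\rm loo}|\le\epsilon$;*
- *(b) $\|q-p(\cdot|y)\|_{\rm TV}\le\epsilon$;*
- *(c) the number of evaluations and the total running time are at most $Cn\log^\kappa(1/\epsilon)$.*

The proof is in the Appendix.

Since $\epsilon_n$ may decrease arbitrarily slowly, the proposition also covers fixed precision. For any prescribed confidence and any sufficiently small fixed $\epsilon$, the conclusions hold with that confidence for all large $n$.

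When $\kappa=0$, linear time gives a vanishing error in the total, even with several modes or degenerate Fisher information.

### 2.4 Computational complexity

In the lower bounds, an algorithm may be randomized and adaptive, may know the model and $P$, and may do unlimited arithmetic. It sees the data only through evaluations.

**Proposition 2.** *For every integer $\kappa\ge0$ there is a well-specified model satisfying (i)–(iii), with an optimal set of dimension $\kappa$, in which every estimate $\hat e$ based on $o(n\log^\kappa(1/\epsilon))$ evaluations satisfies*

$$
\Pr\big(|\hat e-\mathrm{elpd}_{\rm loo}|\le\epsilon\big)\to0 .
$$

*The same holds if each evaluation also returns the gradient and Hessian.*

The worst-case cost for a given $\kappa$ is therefore of exact order

$$
n\log^\kappa(1/\epsilon).
$$

In particular, once $\kappa\ge1$, no method of total cost $O(n)$ has a vanishing error in all such models, whatever posterior approximation and subsampling design it uses.

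Condition (iii) cannot be dropped.

**Proposition 3.** *There is a misspecified model with one parameter, satisfying (i) and (ii), with the following property. For every integer $k$ there is $c>0$ such that, for all large $n$, every estimate $\hat e$ based on at most $kn$ evaluations satisfies*

$$
\Pr\big(|\hat e-\mathrm{elpd}_{\rm loo}|\ge c\sqrt n\big)\ge1/4 .
$$

Both propositions are proved in the Appendix.

### 2.5 Method summary

1. Interpolate the log-likelihoods of the pilot observations, and store their mean and the Gram matrix of their coefficients.
2. For $t=T,\dots,1$, form the region (1), select anchors, and update by (2) with the next block of data.
3. Form $R_0$, draw from $q$, and compute (3).

Each observation is read once and can then be discarded.

## 3 Examples

**Regular models.** Suppose the optimum is unique and nondegenerate. On $R_t$, Taylor's formula puts $s(\theta)$ within $O(w_t^2)$ of the span of the $d$ score vectors. Lemma 4 below gives $k_t\le4d$, so the method uses at most $(4d+1+o(1))n$ evaluations.

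**Singular submodels of exponential families.** Suppose the functions $f(\cdot,\theta)$ span a space of finite dimension $r$, as in reduced rank regression and factor analysis. The same lemma gives at most $(4r+1+o(1))n$ evaluations, whatever the value of $\kappa$.

**Normal mixtures.** With known covariance, bounded means and stick-breaking weights, (ii) holds for $h=e^f-1$ and $H=Ce^{C|y|}$ when the data have all exponential moments. For the model $(1-a)N(0,I)+aN(b,I)$, with $a\in[0,1]$, $b\in[-1,1]^p$ and standard normal data, the optimal set is $\{a=0\}\cup\{b=0\}$ and $\kappa=p$.

**Neural networks.** For regression with tanh units, bounded inputs and weights, and normal noise, (ii) holds for $h=f$ and $H=C(1+y^2)$. Proposition 1 applies to every such network that contains the true regression function, however many units are redundant.

## 4 Conclusions

Bayesian LOO can be computed to the precision needed for model comparison in one sweep of linear cost, without asymptotic normality. In the worst case, singularity costs a factor $\log^\kappa(1/\epsilon)$, set by the dimension of the optimal set. Unrestricted misspecification can rule out linear cost altogether. Finding a version of the method with good constants in high dimension remains open.

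# Appendix

## Proof of Proposition 1

Write $f_\theta=f(\cdot,\theta)$, $h_\theta=h(\cdot,\theta)$, $\sigma(\theta)^2=Ph_\theta^2$ and $\rho=\sqrt K$. Let $P_t$ be the average over the first $n_t$ observations. Constants $c,C$ depend only on the model and $P$, and "whp" means with probability tending to one. The schedule gives

$$
n^{0.99}\le m\le3n^{0.995},\qquad \epsilon_T\ge n^{-1/50},\qquad w_t\le w_T\le\epsilon_t^{24}.\tag{4}
$$

We use the following published results.

- **Cartan's theorem** (Gunning and Rossi, 1965, Section II.D). An ideal of holomorphic germs at a point is finitely generated and is closed under uniform convergence on a neighbourhood. Given generators $g_j$ holomorphic on $U$, there is a neighbourhood $U'\Subset U$ of the point with the following property. Every holomorphic $F$ on $U$ whose germ is in the ideal equals $\sum_j b_jg_j$ on $U'$, with $b_j$ holomorphic and $\sup_{U'}|b_j|\le C\sup_{U'}|F|$.
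- **Uniformization and Łojasiewicz's inequality** (Bierstone and Milman, 1988, Theorems 0.1 and 6.4). A compact semianalytic set is the image of a compact analytic manifold of the same dimension under an analytic map. On a box, an analytic function $F$ with nonempty zero set $Z$ satisfies $|F|\ge c\,\mathrm{dist}(\cdot,Z)^N$ for some $N$.
- **Laplace integrals** (Watanabe, 2009; Lin, 2017). If $F\ge0$ is analytic on $\Theta$ and has a zero, then $\int_\Theta e^{-xF}\asymp x^{-\lambda}(\log x)^{\nu}$ as $x\to\infty$, for some $\lambda,\nu\ge0$.
- **Real algebraic algorithms** (Basu et al., 2006, Chapters 13–14). In a fixed number of variables, listing realizable sign vectors, quantifier elimination and polynomial optimization take time polynomial in the number and degrees of the polynomials.

The first lemma is the source of the exponent $\kappa$. The use of the ideal generated by a likelihood ratio is standard in singular learning theory (Watanabe, 2009). We need a quantitative form of it.

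**Lemma 1.** *There are a measurable map $y\mapsto X(y)\in l^2$ and a map $\theta\mapsto\phi(\theta)\in l^2$ with the following properties.*

*(a) For almost every $y$ and all $\theta$, $h(y,\theta)=\langle X(y),\phi(\theta)\rangle$. Moreover $\|\phi\|\le C\sigma$, and $|X_r(y)|\le\gamma_rH(y)$ with $\sum_r\gamma_r<\infty$. This part does not use (iii).*

*(b) For every $\delta\in(0,1/2)$ there is a subspace $V_\delta$ of dimension at most $C\log^\kappa(1/\delta)$ such that $\mathrm{dist}(\phi,V_\delta)\le C(\delta\sigma+\sigma^2)$ on $\Theta$.*

*Proof.* (a) Take $U$ bounded, and regard $h(y,\cdot)$ as a random element of the separable Hilbert space $A^2(U)$ of square-integrable holomorphic functions. Fix $\theta^*\in\Theta$. The functions $\theta\mapsto P(uh_\theta)$, for real $u\in L^2(P)$, generate an ideal of germs at $\theta^*$. Choose generators $g_1,\dots,g_J$ among them. By Cauchy–Schwarz, $|g_j|\le C\sigma$ on $\Theta$.

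The elements of $A^2(U)$ with germ in this ideal form a closed subspace $\mathcal I$. The projection of $h(y,\cdot)$ onto $\mathcal I^\perp$ has zero expectation against every $u$. Hence $h(y,\cdot)\in\mathcal I$ almost surely.

Cartan's theorem now gives $h(y,\cdot)=\sum_jb_j(y,\cdot)g_j$ on $U'$. Choose the solution of least norm in $A^2(U')^J$. It is a bounded linear function of $h(y,\cdot)$, and is therefore measurable. It is bounded by $CH(y)$ on a polydisc of some radius $4r_0$ about $\theta^*$. Expand

$$
b_j(y,\theta)=\sum_\nu b_{j\nu}(y)\Big(\frac{\theta-\theta^*}{4r_0}\Big)^\nu,\qquad |b_{j\nu}(y)|\le CH(y).
$$

On the box $Q=\{\theta\in\Theta:|\theta-\theta^*|_\infty\le r_0\}$, take

$$
X_{j\nu}=2^{-|\nu|}\,\mathrm{Re}\,b_{j\nu},\qquad \phi(\theta)=g(\theta)\otimes e(\theta),\qquad e_\nu(\theta)=\Big(\frac{\theta-\theta^*}{2r_0}\Big)^\nu .
$$

This proves (a) on $Q$. Cover $\Theta$ by finitely many such boxes and concatenate the vectors $X$. Assign each $\theta$ to one box, and set $\phi(\theta)=0$ in the other blocks.

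(b) It suffices to find, for each box, a space of the stated dimension within distance $C(\delta+\sigma(\theta))$ of every $e(\theta)$. This is trivial where $\sigma$ is bounded below. So let $\theta$ be close to $Z=Q\cap\{\sigma=0\}$, a set of dimension at most $\kappa$.

By uniformization and compactness, $Z$ is covered by finitely many sets $\psi([-1,1]^\kappa)\subset Z$, with $\psi$ analytic. The charts can be taken so small that $(x,z)\mapsto e(\psi(x)+z)$ is bounded and holomorphic for $|x|_\infty<2$ and $|z|_\infty<c$. Łojasiewicz's inequality lets us write $\theta=\psi(x)+z$ with $|z|^N\le C\sigma(\theta)$, for a fixed $N$.

Truncate the Taylor series at degree $\lceil\log_2(1/\delta)\rceil$ in each coordinate of $x$, and below total degree $N$ in $z$. By Cauchy's estimates, the error is at most $C(\delta+|z|^N)$. At most $C\log^\kappa(1/\delta)$ coefficients are retained, and their span is the required space. ∎

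Let $\alpha=0$ if $h=f$ and $\alpha=1$ otherwise, and put $G=CH^6$. Lemma 1(a) and Taylor's formula for $\log(1+h)$ give

$$
|f|+|h|\le G\sigma,\qquad |f-h|\le G\sigma^2,\qquad |f-h+\tfrac\alpha2h^2|\le G\sigma^3 .\tag{5}
$$

Under (iii), $\sigma\le C\rho$.

**Remark.** In a well-specified model $Pe^{f_\theta}=1$. If $\alpha=0$, then $K=P(e^f-1-f)\ge\sigma^2/2-C\sigma^3$. If $\alpha=1$, the same bound follows from $Ph=0$ and (5). This proves (iii) where $\sigma$ is small. Elsewhere $K$ is continuous and positive, so (iii) holds by compactness.

Let $\Sigma=P(X\otimes X)$, and define

$$
\zeta_t=\|\Sigma^{-1/4}(P_t-P)X\|+\|(P_t-P)(X\otimes X)\|_{\rm HS}+|(P_t-P)G^2| .
$$

The inverse is taken on the closure of the range of $\Sigma$, which contains $X$ almost surely.

**Lemma 2.** *We have $\mathrm E\zeta_t^2\le C/n_t$. Whp, for all $t\le T$, $i\le m$ and $\theta\in\Theta$,*

$$
\zeta_t\le\sqrt\epsilon\,w_t,\qquad |P_tf_\theta+K(\theta)|\le\tfrac12K(\theta)+C\zeta_t^2,\qquad |\tilde\ell_i(\theta)-\ell_i(\theta)|\le n^{-10}.\tag{6}
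$$

*Proof.* We have $\mathrm{tr}\,\Sigma^{1/2}\le\sum_r(\Sigma_{rr})^{1/2}\le C\sum_r\gamma_r<\infty$. Expanding in eigenvectors shows that the first term of $\zeta_t$ has second moment at most $\mathrm{tr}(\Sigma^{1/2})/n_t$. The other two terms are centred averages with finite variance. By Markov's inequality, the first bound in (6) fails with probability at most $\sum_tC/(n_t\epsilon w_t^2)\le C\epsilon$.

On the event that it holds, (5) gives $|(P_t-P)f_\theta|\le C(\zeta_t\rho+\rho^3)$. This implies the second bound when $\rho$ is below a small constant. For the remaining $\theta$ it follows from the uniform strong law of large numbers, since $n_t\ge m\to\infty$.

Each $f(y,\cdot)$ is holomorphic and bounded by $CH(y)$ within complex distance $\delta=c/H(y)^2$ of $\Theta$. When $\alpha=1$, this is because $1+h\ge1/H$ on $\Theta$ and $h$ is $CH$-Lipschitz nearby. The geometric decay of Chebyshev coefficients then bounds the interpolation error by $CH\delta^{-d}e^{-c\delta D}$. Since $H$ has all moments, $\max_iH(y_i)\le D^{1/4}$ whp, which gives the third bound. ∎

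From now on we work on the event (6). Let $\mathbb E$ denote expectation over independent $\theta,\theta'$ from the exact posterior, and put $\Delta^*(\theta,\theta')=P(h_\theta-h_{\theta'})^2$. The next lemma is a version of the expansion of Watanabe (2010), proved under our conditions.

**Lemma 3.** *We have $\mathbb Ee^{nK/4}=O_p(1)$, and*

$$
\mathrm{elpd}_{\rm loo}=\mathbb E\big[L-\tfrac n4\Delta^*\big]+O_p(n^{-1/2})=\mathbb E\big[L-\tfrac n4\Delta\big]+O_p(m^{-1/2}).
$$

*Proof.* By (5) and (iii), $|K+Ph-\alpha\sigma^2/2|\le C\sigma^3\le K/2+C'\sigma^4$. The analytic function $-Ph+\alpha\sigma^2/2+C'\sigma^4$ therefore lies between $K/2$ and $CK$. Using (6) with $t=0$ and the asymptotics of Laplace integrals,

$$
\mathbb Ee^{nK/4}\le Ce^{Cn\zeta_0^2}\,\frac{\int e^{-nK/4}}{\int e^{-3nK/2}}=O_p(1).
$$

Let $x_i=\ell_i-\mathbb E\ell_i$. Bayes' rule gives

$$
\log p(y_i|y_{-i})=\mathbb E\ell_i-\log\mathbb Ee^{-x_i}.
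$$

By (5), $|x_i|\le G(y_i)n^{-1/2}Y$, where $Y=C\sqrt n(\rho+\mathbb E\rho)$. We have $\mathbb E(1+Y)^3e^Y=O_p(1)$, and $\max_iG(y_i)\le\sqrt n$ whp. Taylor's formula therefore gives, uniformly in $i$,

$$
\log\mathbb Ee^{-x_i}=\tfrac12\mathbb Ex_i^2+G(y_i)^3\,O_p(n^{-3/2}).
$$

The remainders sum to $O_p(n^{-1/2})$, and $\frac12\sum_i\mathbb Ex_i^2=\frac n4\mathbb E\,P_0(f_\theta-f_{\theta'})^2$.

Finally, with $\bar\rho=\rho(\theta)+\rho(\theta')$, Lemma 1(a) and (5) give

$$
|P_t(f_\theta-f_{\theta'})^2-\Delta^*|\le C(\zeta_t\bar\rho^2+\bar\rho^3).
$$

Taking $t=0$ proves the first expansion. Taking $t=T$ and using the last bound in (6) proves the second. ∎

**Lemma 4.** *The anchor rule stops after $O(D^d\log n)$ moves. At that point, for all $\theta\in R_t$,*

$$
\|c(\theta)\|^2\le3,\qquad \Big\|s(\theta)-\sum_jc_j(\theta)s(a_j)\Big\|^2\le3\tau_t^2 .
$$

*If $s(R_t)$ lies within $\tau_t/2$ of a subspace of dimension $r$, then $k_t\le4r$.*

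*Proof.* Adding a point multiplies $\det A$ by $1+\mathrm{lev}>4$. Removing one multiplies it by $1-\mathrm{lev}>1/2$. So $3^{-k}\det(A/\tau_t^2)$ starts at one and grows by a factor of at least $4/3$ at every move.

The vectors $s(\theta)$ are bounded and span a space of dimension at most $(D+1)^d$. The logarithm of this potential is thus at most

$$
\max_k\big[(D+1)^d\log(1+Ck/\tau_t^2)-k\big]=O(D^d\log n).
$$

The residual equals $\tau_t^2A^{-1}s(\theta)$. Hence $\|c(\theta)\|^2+\tau_t^{-2}\|\text{residual}\|^2=\mathrm{lev}(\theta)\le3$.

For the last claim, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\sum_js(a_j)s(a_j)^\top$. The hypothesis gives $\sum_{i>r}\lambda_i\le k_t\tau_t^2/4$. Therefore

$$
\frac{k_t}2\le\sum_j\mathrm{lev}(a_j)=\sum_i\frac{\lambda_i}{\lambda_i+\tau_t^2}\le r+\frac{k_t}4 .\qquad∎
$$

Let $\bar\ell_t=n_t^{-1}\sum_{i\le n_t}\ell_i$, $e_t=M_t-\bar\ell_t$ and $E_t=\sup_{R_{t+1}}|e_t|$.

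**Lemma 5.** *For large $n$ and all $t\le T$:*

- *(a) $nE_t\le\epsilon^{3/2}$;*
- *(b) $\{\rho\le w_t/2\}\subset R_t\subset\{\rho\le2w_t\}$;*
- *(c) $k_t\le C\log^\kappa(1/\epsilon_t)$ if $t\ge1$.*

*Proof.* We use downward induction. Part (a) holds at $T$ because $E_T\le n^{-10}$. Suppose that (a) holds at $t$ and that all three parts hold above $t$. Write $w=w_t$.

*The region.* By (a) and (6), on $R_{t+1}$,

$$
-\tfrac32\rho^2-\tfrac1{50}w^2\le M_t-\bar\ell_t(\theta_0)\le-\tfrac12\rho^2+\tfrac1{50}w^2 .
$$

The set $R_{t+1}$ contains $\{\rho\le w/2\}$, and in particular $\theta_0$. So $\max_{R_{t+1}}M_t$ is within $w^2/50$ of $\bar\ell_t(\theta_0)$. Substituting in (1) gives (b).

*The number of anchors.* Define $\mathbf Xv=m^{-1/2}(\langle X(y_i),v\rangle)_{i\le m}$. By the definition of $\zeta_T$ and by (5), for $v\in l^2$ and $\theta\in R_t$,

$$
\big|\|\mathbf Xv\|^2-\langle v,\Sigma v\rangle\big|\le\zeta_T\|v\|^2,\qquad \big\|s(\theta)-\mathbf X(\phi(\theta)-\phi(a_0))\big\|\le Cw^2 .\tag{7}
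$$

Take $\delta=\epsilon_t^9$ in Lemma 1(b). By (4), $s(R_t)$ is within $C(\epsilon_t^9w+w^2)\le\tau_t/2$ of $\mathbf XV_\delta$. Lemma 4 gives (c).

*The error of one update.* Put $\Lambda_t=2+2\sqrt{3k_t}$. For $\theta\in R_t$, the functional $u\mapsto u(\theta)-I_tu(\theta)$ is a signed measure $\mu$ on $R_t$. It has total mass zero and total variation at most $\Lambda_t$. Subtracting the exact recursion for $\bar\ell_{t-1}$ from (2) gives

$$
e_{t-1}(\theta)=e_t(\theta)-(1-n_t/n_{t-1})I_te_t(\theta)-(P_{t-1}-P_t)\int f\,d\mu .\tag{8}
$$

Let $v=\int\phi\,d\mu$, so that $\|v\|\le C\Lambda_tw$. Lemma 4, (7) and (4) give

$$
\langle v,\Sigma v\rangle\le C\big(\tau_t^2+\Lambda_t^2w^4+w_T\Lambda_t^2w^2\big)\le C\Lambda_t^2w^2\epsilon_t^{16}.
$$

It follows that

$$
\|\Sigma^{1/4}v\|\le\|v\|^{1/2}\langle v,\Sigma v\rangle^{1/4}\le C\Lambda_tw\epsilon_t^4 .
$$

For $j\in\{t-1,t\}$ we have $\zeta_j\le w$. Splitting $f$ into its linear, quadratic and remainder terms by (5),

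$$
\Big|(P_j-P)\int f\,d\mu\Big|\le\zeta_j\|\Sigma^{1/4}v\|+C\Lambda_t(\zeta_jw^2+w^3)\le C\Lambda_tw^2\epsilon_t^4=\frac{C\Lambda_t\epsilon_t^2}{n}.
$$

These bounds are deterministic on the event (6), so the dependence of $\mu$ on the data is harmless. By (8),

$$
nE_{t-1}\le\Lambda_t\,(nE_t+C\epsilon_t^2).
$$

*Accumulation.* For $j\ge t$, the product $\Lambda_t\cdots\Lambda_j$ has at most $j\le\log_2\log_2(1/\epsilon_j)$ factors. By (c), each is at most $C\log^d(1/\epsilon_j)$. The product is therefore at most $\epsilon_j^{-1/4}$ once $\epsilon$ is small. Iterating the recursion from $T$ gives

$$
nE_{t-1}\le n^{-9}\epsilon_T^{-1/4}+C\sum_{j\ge t}\epsilon_j^{7/4}\le\epsilon^{3/2}.
$$

This is (a) at $t-1$. ∎

It remains to draw from $q$, which may occupy only a polynomially small part of $\Theta$. Below, the exponents in $B^{O(1)}$ and $D^{O(1)}$ depend only on $d$.

**Lemma 6.** *Let $B\ge\log n$. Let $R\subset\Theta$ be defined by at most $B$ weak polynomial inequalities, and let $Q$ be a polynomial, all of degree at most $B$. Suppose that $F=1_Re^{Q-\max_RQ}$ has integral at least $n^{-d-1}$. Then an exact draw from the density proportional to $p(\theta)F(\theta)$ takes expected time $B^{O(1)}$.*

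*Proof.* Call a positive function a *step function* if its value is read from a table indexed by the signs of $B^{O(1)}$ polynomials of degree $B^{O(1)}$. Let $u_d$ be $\max(F,n^{-d-1})$ rounded up to a power of two. It is a step function, with $F\le u_d$ and $\int u_d\le C\int F$.

Given a step function $u_j$ on $[-1,1]^j$, we construct a step function $u_{j-1}$ such that

$$
\int u_j\,d\theta_j\le u_{j-1}\le3\int u_j\,d\theta_j .\tag{9}
$$

Close the defining polynomials under $\partial/\partial\theta_j$, and let $J=B^{O(1)}$ be the number of realizable sign vectors. By Thom's lemma, each sign vector cuts an interval, possibly empty, from each line in direction $\theta_j$.

In the formula for $\int u_j\,d\theta_j$, replace the length $l$ of each interval by $\max\{l,\min u_j/(J\max u_j)\}$ rounded up to a power of two. The resulting function $u_{j-1}$ is at most $2\int u_j\,d\theta_j+2\min u_j$, which gives (9).

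The ratio $\max u_j/\min u_j$ grows by at most a factor three at each step. So each rounded length takes $O(B)$ values. The statement that a length exceeds a given number needs two quantified variables. Quantifier elimination therefore expresses $u_{j-1}$ as a step function in time $B^{O(1)}$.

Now draw $\theta_1,\dots,\theta_d$ in turn, with $\theta_j$ from the piecewise constant density proportional to $u_j(\theta_1,\dots,\theta_{j-1},\cdot)$. The joint density $\pi$ is computable. By (9), $\pi\ge u_d/u_0$ and $u_0\le3^d\int u_d$. Accept the draw with probability $pF/(u_0\pi\sup p)\le1$. By (i), the overall acceptance probability is bounded below. ∎

*Proof of Proposition 1.* By Lemma 5, $|nM_0-L|\le\epsilon^{3/2}$ on $R_0$, and $nK>\epsilon^{-2}$ outside $R_0$. By Lemma 3, the posterior integral of $1+nK$ outside $R_0$ is $O_p(e^{-c/\epsilon^2})$. Hence, uniformly in $\theta$,

$$
q(\theta)=p(\theta|y)\,1_{R_0}(\theta)\,\big(1+O_p(\epsilon^{3/2})\big).\tag{10}
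$$

This proves (b).

By (5) and (6),

$$
\big|L(\theta)-L(\theta_0)-\tfrac n4\Delta(\theta,\theta')\big|\le O_p(1)\big(1+nK(\theta)+nK(\theta')\big).
$$

Lemma 3 and (10) now show that, given the data, each summand in (3) has mean $\mathrm{elpd}_{\rm loo}+O_p(\epsilon^{3/2})$ and variance $O_p(1)$. Since $S\ge\epsilon^{-3}$, the error of (3) is $O_p(\epsilon^{3/2})$. This proves (a).

The number of evaluations is at most

$$
m(D+1)^d+\sum_{t=1}^Tn_{t-1}(k_t+1)\le o(n)+Cn\sum_{t\ge1}2^{-2^{t-1}}\big(\log(1/\epsilon)+2^t\big)^\kappa\le Cn\log^\kappa(1/\epsilon).
$$

The functions $M_t$, $c_j$, $\mathrm{lev}$ and $\Delta$ are polynomials of degree $O(D)$. They can be computed from the pilot summaries and the block means at the anchors. Processing the pilot takes time $mD^{O(1)}$, and all maximizations and anchor moves take time $D^{O(1)}$.

Finally, $K\le C|\theta-\theta_0|$, so $\{K\le1/n\}$ has volume at least $cn^{-d}$. This set lies in $R_0$, and on it $\max_{R_0}nM_0-nM_0=O_p(1)$ uniformly. Thus Lemma 6 applies whp, and the draws take expected time $SD^{O(1)}$. For sufficiently small $\eta$, all these overheads are $o(n)$ whp. This proves (c). ∎

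## Proof of Proposition 2

**The model.** Let $\kappa\ge1$, and regard $[-1,1]^\kappa$ as a torus with uniform probability measure. For each pair $\pm\omega$ of nonzero points of $\mathbb Z^\kappa$, let $\psi_\omega=\sqrt2\cos(\pi\omega\cdot b)$ and $\psi_{-\omega}=\sqrt2\sin(\pi\omega\cdot b)$. Take $\lambda_\omega\propto e^{-|\omega|_1}$ with $\sum\lambda_\omega^2=1$. Then $g(b)=(\lambda_\omega\psi_\omega(b))_\omega$ is a unit vector.

Under $\theta=(a,b)$, an observation has independent coordinates $y_\omega\sim N(a\,g_\omega(b),1)$. This describes a bump of unknown amplitude and position, observed in white noise. Relative to pure noise,

$$
\ell_i(a,b)=a\,y_i(b)-a^2/2,\qquad y_i(b)=\sum_\omega y_{i\omega}g_\omega(b).
$$

The prior is uniform and the truth is $a=0$. Conditions (i)–(iii) hold with $h=f$ and $H=C(1+\sum_\omega e^{-|\omega|_1/2}|y_\omega|)$. Since $K=a^2/2$, the optimal set has dimension $\kappa$.

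**The LOO total.** Put $\xi=n^{-1/2}\sum_iy_i(\cdot)$, whose law does not depend on $n$. Put also $u=\sqrt n\,a$, so that $L=u\xi(b)-u^2/2$. Up to an exponentially small truncation error, the posterior density of $b$ is $e^{\xi^2/2}/\mathcal Z$, where $\mathcal Z=\int e^{\xi^2/2}$, and $u|b\sim N(\xi(b),1)$.

Up to $O_p(1/n)$, we therefore have $\mathbb EL=\frac12(\mathbb E\xi^2-1)$ and $\frac n4\mathbb E\Delta^*=\frac12(\mathbb E\xi^2+1-\|\mathbb E\,\xi g\|^2)$. Lemma 3 gives

$$
\mathrm{elpd}_{\rm loo}=\Phi(\xi)-1+O_p(n^{-1/2}),\qquad \Phi=\tfrac12\|\bar g\|^2,\qquad \bar g=\frac1{\mathcal Z}\int\xi e^{\xi^2/2}g .\tag{11}
$$

The functional $\Phi$ is smooth in the supremum norm, with derivatives bounded on bounded sets. Differentiating twice gives

$$
D^2\Phi(\xi)[v,v]=\int Wv^2+\iint\Gamma(b,b')v(b)v(b'),
$$

where $\Gamma$ is a bounded kernel and

$$
W=\frac{e^{\xi^2/2}}{\mathcal Z}\Big[(\xi^3+3\xi)\langle g,\bar g\rangle-2\Phi\,(1+\xi^2)\Big].
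$$

Both $W$ and $\Gamma$ depend continuously on $\xi$ in the supremum norm.

Almost surely $W\not\equiv0$. Indeed, $\Phi=0$ would force $\xi e^{\xi^2/2}$, and hence $\xi$, to be constant, which has probability zero. Since $\int\xi=0$, the field $\xi$ has a zero, and at that point $W=-2\Phi/\mathcal Z<0$.

**A block of frequencies.** Let $N=\lfloor\log(1/\epsilon)/(25\kappa)\rfloor$ and $\Omega=\pm\{10N+1,\dots,11N\}^\kappa$. On $\Omega$ we have $c\epsilon^{11/25}\le\lambda_\omega\le C\epsilon^{2/5}$. Write

$$
\xi=\xi^\circ+\sum_{\omega\in\Omega}\lambda_\omega Z_\omega\psi_\omega ,
$$

where $Z$ is standard normal and independent of $\xi^\circ$. Expand $\Phi$ to second order at $\xi^\circ$. The remainder is $O_p(N^{3\kappa}\epsilon^{6/5})$, so (11) gives

$$
\mathrm{elpd}_{\rm loo}=Q(Z)+o_p(\epsilon).\tag{12}
$$

Here $Q$ is a quadratic polynomial determined by $\xi^\circ$. Its Hessian is $\mathbf H=\mathrm{diag}(\lambda)\,\mathbf A\,\mathrm{diag}(\lambda)$, where $\mathbf A$ is the matrix of $D^2\Phi(\xi^\circ)$ in the basis $(\psi_\omega)_{\omega\in\Omega}$.

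We claim that for every $\beta>0$ there is $c_\beta>0$ such that, for large $n$ and with probability at least $1-\beta$,

$$
\mathbf A\text{ has at least }c_\beta N^\kappa\text{ singular values that are at least }c_\beta .\tag{13}
$$

Since the law of $\xi$ is fixed, we may use one copy of it for all $N$. Then $\xi^\circ\to\xi$ uniformly, almost surely. So $\mathbf A$ is a sum of three matrices:

- the compression of multiplication by $W$;
- a matrix of bounded Hilbert–Schmidt norm;
- a matrix of operator norm $o(1)$.

The squared Hilbert–Schmidt norm of the first is $\sum_{\omega,\omega'\in\Omega}|\widehat W(\omega-\omega')|^2$. Some Fourier coefficient of $W$ is nonzero, so $\liminf N^{-\kappa}\|\mathbf A\|_{\rm HS}^2>0$ almost surely. The matrix has size $2N^\kappa$, and its operator norm stays bounded. This proves (13).

**What the algorithm knows.** Suppose the algorithm makes at most $kn$ evaluations, where $k=o(N^\kappa)$. Condition on its random seed, and reveal to it all coordinates outside $\Omega$ of all observations.

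Given the past, each evaluation reveals one fixed linear functional of one observation. By induction over the evaluations, the vectors $(y_{i\omega})_{\omega\in\Omega}$ remain conditionally independent and Gaussian. Their covariances are $I-\Pi_i$, where the $\Pi_i$ are orthogonal projections whose ranks sum to at most $kn$. Returning gradients and Hessians only multiplies $k$ by a constant.

Thus $Z$ is conditionally Gaussian with covariance $\mathbf C=I-n^{-1}\sum_i\Pi_i$, and $\mathrm{tr}(I-\mathbf C)\le k$. At most $2k$ eigenvalues of $\mathbf C$ are below $1/2$. Hence $\mathbf C^{1/2}$ differs by rank at most $2k$ from a matrix $\mathbf B\succeq I/\sqrt2$, and $\mathbf C^{1/2}\mathbf H\mathbf C^{1/2}$ differs from $\mathbf B\mathbf H\mathbf B$ by rank at most $4k$. On the event (13), for large $n$,

$$
\|\mathbf C^{1/2}\mathbf H\mathbf C^{1/2}\|\ge c\,c_\beta\,\epsilon^{22/25}.
$$

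Write $Z$ as its conditional mean plus $\mathbf C^{1/2}$ times a standard normal vector. Condition further on all of this vector except its component $z$ along an eigenvector of $\mathbf C^{1/2}\mathbf H\mathbf C^{1/2}$ with largest absolute eigenvalue. Then $Q(Z)-\hat e$ is a quadratic in $z$, with leading coefficient at least $c\,c_\beta\epsilon^{22/25}$ in absolute value.

A quadratic with leading coefficient $x$ lies in $[-2\epsilon,2\epsilon]$ on a set of length at most $C\sqrt{\epsilon/|x|}$. Therefore

$$
\Pr\big(|Q(Z)-\hat e|\le2\epsilon\big)\le\beta+C_\beta\,\epsilon^{3/50}.
$$

Since $\beta$ is arbitrary, (12) proves the proposition for $\kappa\ge1$.

For $\kappa=0$, take $y_i\sim N(a,1)$ with true value $a=0$. Then (11) holds with $\Phi=\xi^2/2$. After $o(n)$ evaluations, $\xi$ is conditionally normal with variance tending to one, and the same bound for quadratics applies. ∎

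## Proof of Proposition 3

Use the preceding model on the circle, with the amplitude fixed at $a=1$ and data that are pure noise. Then $\ell_i(b)=y_i(b)-1/2$ and $K\equiv0$. Conditions (i) and (ii) hold, and (iii) fails.

Almost surely $\xi$ has a unique maximizer $b^*$, because its increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). Also $\xi''(b^*)<0$ almost surely, by Bulinskaya's lemma, because $(\xi'(b),\xi''(b))$ has a bounded density (Azaïs and Wschebor, 2009, Chapter 6).

**The LOO total.** The posterior is proportional to $e^{\sqrt n\xi}$. By Laplace's method, $n^{1/4}(b-b^*)$ has posterior exponential moments of order $O_p(1)$ and posterior variance $1/|\xi''(b^*)|+o_p(1)$. Also $\mathbb EL=\sqrt n\,\xi(b^*)-n/2+O_p(1)$.

Repeat the Taylor expansion of Lemma 3, with $n^{-1/4}$ in place of $n^{-1/2}$ and with $G(y_i)=\|y_i\|_{C^2}$. This gives

$$
\mathrm{elpd}_{\rm loo}=\mathbb EL-\tfrac12\mathrm{Var}(b-b^*\,|\,y)\sum_iy_i'(b^*)^2+O_p(n^{1/4}).
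$$

The average $n^{-1}\sum_iy_i'(b)^2$ converges uniformly to the constant $\|g'\|^2$. Hence

$$
\mathrm{elpd}_{\rm loo}=-\frac n2+\sqrt n\,\Psi(\xi)+o_p(\sqrt n),\qquad \Psi(\xi)=\xi(b^*)+\frac{\|g'\|^2}{2\xi''(b^*)}.\tag{14}
$$

**Open points.** As before, the observations are independent and Gaussian given the seed and the evaluations made so far. Call a point $x$ *$\delta$-open* at a given time if at least $n/4$ observations have not been evaluated at distance less than $\delta$ from $x$. We claim that at such a point

$$
\mathrm{Cov}\big[(\xi,\xi',\xi'')(x)\,\big|\,\text{past}\big]\succeq\nu(\delta)\,I,\tag{15}
$$

where $\nu(\delta)>0$ depends only on $\delta$ and $k$.

At least $n/8$ of those observations have been evaluated at most $8k$ times. Take one of them, with evaluation points $x_j$, and take a unit vector $u\in\mathbb R^3$. Consider the function

$$
r(b)\,\cos\big((8k+2)\pi(b-x)\big)\prod_j\big(1-\cos\pi(b-x_j)\big),
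$$

where $r$ is a trigonometric polynomial of degree at most one. It has mean zero and vanishes at every $x_j$. We can choose $r$, with coefficients bounded in terms of $\delta$ and $k$, so that the value and first two derivatives of this function at $x$ form the vector $u$.

The function then equals $\langle g(b),z\rangle$, where $\|z\|\le C(\delta,k)$ and $z\perp g(x_j)$ for all $j$. So the conditional variance of $u\cdot(y_i,y_i',y_i'')(x)$ is at least $\|z\|^{-2}$. Averaging over the observations proves (15).

**The maximizer stays open.** Choose $B$ with $\Pr(\|\xi''\|_\infty>B)\le0.01$. We construct radii $\delta_0=1$ and $\delta_{j+1}\le\delta_j/2$ for $j<2k$. Call an evaluation at $x$ *$j$-lucky* if $|x-b^*|<\delta_{j+1}$ and $b^*$ is $\delta_j$-open just before it.

If this happens and $\|\xi''\|_\infty\le B$, then $x$ is $\delta_j/2$-open and $|\xi'(x)|\le B\delta_{j+1}$. Whether $x$ is open is determined by the past. By (15), each evaluation has these two properties with probability at most $B\delta_{j+1}/\sqrt{\nu(\delta_j/2)}$.

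Choose the radii successively, each sufficiently small. Markov's inequality then shows that, with probability at least $0.98$, there are fewer than $n/4$ $j$-lucky evaluations for every $j<2k$. The radii depend only on $k$.

Work on this event. When $b^*$ ceases to be $\delta_j$-open, fewer than $n/4$ observations have been evaluated within $\delta_{j+1}$ of it. For it to cease to be $\delta_{j+1}$-open, more than $3n/4$ must have been. Each such step therefore takes more than $n/2$ evaluations. It follows that $b^*$ is still $\delta_{2k}$-open when the algorithm stops.

**Conclusion.** Write $\xi=\bar\xi+V$, where $\bar\xi$ is the conditional mean given the seed and all evaluations. Let $V'$ be a conditionally independent copy of $V$, and set

$$
\xi_s=\bar\xi+\sqrt{1-s^2}\,V+sV' .
$$

Then $(\hat e,\xi_s)$ has the same law as $(\hat e,\xi)$.

By the implicit function theorem, $\Psi$ is almost surely differentiable at $\xi$ in the $C^4$ norm, with a derivative of the form

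$$
D\Psi(\xi)[v]=v(b^*)+c_1(\xi)v'(b^*)+c_2(\xi)v''(b^*).
$$

The law of $\xi$ is fixed, and $\mathrm E\|V\|_{C^4}\le2\mathrm E\|\xi\|_{C^4}$. Hence, as $s\to0$,

$$
\Psi(\xi_s)-\Psi(\xi)=s\,D\Psi(\xi)[V']+o_p(s),
$$

uniformly in $n$ and in the algorithm.

Given $\xi$, the seed and the evaluations, $D\Psi(\xi)[V']$ is centred normal. By (15), its variance is at least $\nu(\delta_{2k})$ whenever $b^*$ is $\delta_{2k}$-open. So there are $s,c>0$, depending only on $k$, such that

$$
\Pr\big(|\Psi(\xi_s)-\Psi(\xi)|\ge4c\big)\ge2/3 .
$$

By the triangle inequality and the equality in law, $(\hat e+n/2)/\sqrt n$ is at distance at least $2c$ from $\Psi(\xi)$ with probability at least $1/3$. Together with (14), this proves the proposition. ∎
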